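# SIMPLEX-PARTITIONS SIMULATE POLYHEDRAL BRANCHING IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $D\subset\mathbb R^n$, $n\ge2$, be nonempty, convex and compact. Let $f$ be concave on an open convex set $A$ which contains an $n$-simplex $S^1\supset D$. We are concerned with the computation of

$$f^*=\min_{x\in D}f(x).\qquad\text{(Problem P)}$$

Horst ([7], [8]) treated this problem by partitioning $S^1$ into simplices, where Falk and Soland [6] had used rectangles. This removes the need for separability, but it restricts the branching severely: a hyperplane divides a simplex into two simplices only if it contains $n-1$ of the vertices. Any other hyperplane can be followed by means of several splits, as is classical in piecewise linear topology (cf. [15]), but all the extra pieces must then be carried along. For a balanced tree of hyperplane cuts with $M$ leaves, this argument bounds the number of simplices only by about $M^{n+1}$.

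We show that in fixed dimension the restriction costs almost nothing, provided that edges may be split at freely chosen points. Throughout, logarithms have base 2, and $C,c$ denote positive constants that depend only on $n$ and may change from line to line. Put

$$\theta=\frac{n-2}{n},\qquad \sigma=\frac{n}{n+2}.$$

1. Consider any branching scheme with $M$ leaves whose nodes are polyhedra with a bounded number of facets and children. It can be refined by repeated splitting of a simplex into two, using $O\big(M\,2^{C(\log M)^{\sigma}}\big)=M^{1+o(1)}$ simplices (Theorem 1). Simplices can therefore always come close to the efficiency of rectangles. For $n\ge3$ the converse is false.
2. For $n\ge4$ the additional factor in this refinement cannot be reduced to a power of $\log M$. Parallel slabs already force the factor $\frac12\,2^{(\log M)^{1-1/\lfloor n/2\rfloor}}$, even if arbitrary radial subdivisions are allowed (Theorem 2).
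3. There is a splitting rule, depending only on $D$ and $S^1$, with which Horst's algorithm reaches accuracy $\varepsilon$ in at most $\varepsilon^{-(n-1)/2-o(1)}$ steps for every $f$ as above, smooth or not. The exponent is optimal in the worst case (Theorem 3).

These results count simplices and steps. They do not bound the work needed to find the splitting points.

Earlier studies concern particular rules. For longest-edge bisection the diameters decrease geometrically [9], although the shapes may degenerate ([10], [2]). Step bounds have been derived from the decrease of the diameters, for instance in [16]. Convergence under $\omega$-subdivision and its variants is proved in [12] and [11]. Our approach uses neither diameters nor shapes. It controls how many simplices fall into each cell of an arrangement of hyperplanes. For Theorem 3 we combine this with the hierarchies of Macbeath regions developed in [3] and [1].

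The lemmata come first. We then describe the algorithm and two refining rules, and prove the theorems in the final section.

## Simplex-partitions and hyperplanes

**Definition 1:**
Let $S$ be an $n$-simplex and $x\in S$ not a vertex. The *radial subdivision* at $x$ ([7], Lemma 1) consists of the simplices obtained by substituting $x$ for one vertex at which $x$ has a positive barycentric coordinate. If $x$ lies on an edge, there are two such simplices, and we speak of a *split*. A partition of $S$ produced by finitely many splits is an *edge partition*, and its elements are its *pieces*. As in Horst's algorithm, neighbouring pieces need not meet face to face.

We begin by recording only the values of one affine function at the vertices.

**Definition 2:**
A *move* on a tuple $z\in\mathbb R^{d+1}$ selects two entries $z_i,z_j$ and a number $y$ with $z_i<y<z_j$. It replaces $z$ by the two tuples in which $y$ is substituted for $z_i$ and for $z_j$, respectively. A tuple *lies in* an interval if all its entries do. A *unit interval* is an interval $[l,l+1]$ with $l\in\mathbb Z$.

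For an integer $T\ge1$, let $W_d(T)$ be the least number with the following property: every tuple in $[0,T]$ can be decomposed by moves into tuples lying in unit intervals, with at most $W_d(T)$ of them in any one unit interval.

The function $W_d$ is nondecreasing and $W_d(1)=1$. Constant tuples need no moves, and moves never produce them. A nonconstant tuple lies in at most one unit interval.

**Lemma 1:**
For $2\le d\le n$ and integers $t\ge1$,
$$\log W_d(2^t)\le C\,t^{1-2/d}.$$

**Proof:**
Call a tuple a *cone* if all entries but one are equal. We use three operations.

*Cutting.* Suppose exactly one entry $u$ is less than $y$. Make a move at $y$ between $u$ and an entry greater than $y$, and repeat with the tuple that retains $u$ as long as possible. The result is the cone $(u,y,\dots,y)$ and at most $d$ tuples with all entries $\ge y$. The same holds with the order reversed.

*Sweeping.* Cut a cone $(u,y,\dots,y)$ successively at the integers strictly between $y$ and $u$, beginning next to $y$. This decomposes it with at most $d$ tuples in each unit interval.

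*Trimming.* Suppose at most one entry lies below an interval $J$ and at most one above it. Cutting at the two ends of $J$ gives at most $d^2$ tuples in $J$ and at most $d+1$ cones.

Let $d=2$. Trim to a unit interval containing the middle entry and sweep the cones. This gives $W_2(T)\le10$.

Let $d=3$. Call a tuple *easy* if its two middle entries agree. Trimming and sweeping decompose an easy tuple with at most 21 tuples per unit interval. If $z_1\le z_2<z_3\le z_4$, at most two moves turn $z$ into $(z_2,z_2,z_3,z_3)$ and at most two easy tuples, namely $(z_1,z_2,z_2,z_3)$ and $(z_2,z_3,z_3,z_4)$. For $u<y<w$, three moves turn $(u,u,w,w)$ into
$$(u,u,y,y),\quad (y,y,w,w),\quad\text{and two copies of the easy tuple }(u,y,y,w).$$
Apply this at the midpoints of the dyadic subintervals of $[0,2^t]$, from the longest down to those of length 2, whenever the midpoint lies strictly between $u$ and $w$. Each dyadic interval receives at most one tuple of the form $(u,u,w,w)$ and produces at most two easy tuples, which lie in it. Hence $W_3(2^t)\le42(t+1)+1$, which suffices.

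Let $d\ge4$, and let $z$ be a nonconstant tuple in $[0,kT]$. Set aside a smallest entry $u$ and a largest entry $w$. By moves among the other $d-1$ entries, we decompose $z$ so that in each tuple these entries lie in one of the $k$ blocks $[iT,(i+1)T]$. At most $W_{d-2}(k)$ tuples belong to each block.

The entries that were moved remain between $u$ and $w$. So only $u$ can lie below the block and only $w$ above it, and we may trim each tuple to its block. Sweep all the cones, and decompose the remaining tuples inside their blocks. This gives
$$W_d(kT)\le W_{d-2}(k)\big(d(d+1)k+d^2\,W_d(T)\big).$$

With $a=d^2W_{d-2}(k)\ge2$ it follows that $W_d(kT)+4k\le a\,(W_d(T)+4k)$, and therefore $W_d(k^j)\le5k\,a^j$. Choose $s=\lceil t^{1-2/d}\rceil$, $k=2^s$ and $j=\lceil t/s\rceil\le2t/s$. By induction on $d$ we have $\log a\le Cs^{1-2/(d-2)}$. Thus
$$\log W_d(2^t)\le s+3+C\,t\,s^{-2/(d-2)}\le C\,t^{1-2/d}.\qquad\square$$

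The next lemma transfers this to hyperplanes that need not be parallel. A function *changes sign* on a set if it takes both positive and negative values there.

**Lemma 2:**
Let $a_1,\dots,a_K$ be affine functions with $a_1\ge\dots\ge a_K$ on the $n$-simplex $S$. There is an edge partition of $S$ such that

a) no $a_i$ changes sign on any piece;

b) for each $l$, at most $W_n(K+1)$ pieces contain a point at which $l$ of the functions are positive and the others negative.

**Proof:**
Put $a_0=a_1+b$ and $a_{K+1}=a_K-b$, with a constant $b>0$ so large that $a_0>0>a_{K+1}$ on $S$. Define $a_y$ for real $y\in[0,K+1]$ by linear interpolation in the index. For $v\in S$, the function $y\mapsto a_y(v)$ is continuous and nonincreasing, and it has a zero. Call any zero a *height* of $v$.

Choose heights $z_i$ for the vertices $v_i$ of $S$, and decompose the tuple $z$ as in Definition 2. A move with $z_i<y<z_j$ satisfies $a_y(v_i)\le0\le a_y(v_j)$.

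If both inequalities are strict, split the edge $[v_i,v_j]$ at the zero of $a_y$ and give the new vertex the height $y$. If $a_y$ vanishes at one of the two vertices, give that vertex the new height $y$. In this case we make no split and drop the other tuple.

In the end, distinct pieces correspond to distinct tuples of the decomposition. If the tuple of a piece lies in $[l,l+1]$, then on that piece $a_i\ge0$ for $i\le l$ and $a_i\le0$ for $i>l$. Both assertions follow. $\square$

For a finite set $H$ of nonconstant affine functions, the *chambers* of $H$ are the connected components of the set where no member of $H$ vanishes. There are at most $\sum_{i\le n}\binom{|H|}{i}\le(|H|+1)^n$ of them.

**Lemma 3:**
Let $|H|\le2^s$, $s\ge1$. There is a set $H^*$ of at most $2^{Cs}$ nonconstant affine functions, depending only on $H$, such that every $n$-simplex has an edge partition with these properties:

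a) no member of $H$ changes sign on any piece;

b) each chamber of $H^*$ meets at most $2^{Cs^\theta}$ pieces.

**Proof:**
We use the projection method of Dobkin and Lipton [4]. Put $G_n=H$, and suppose $G_i$ consists of affine functions of the coordinates $x_1,\dots,x_i$. Let $E_i$ consist of the members of $G_i$ that involve $x_i$, each divided by its coefficient of $x_i$. Let $G_{i-1}$ consist of the other members of $G_i$, together with one difference for each pair of members of $E_i$.

The members of $G_{i-1}$ do not involve $x_i$, and $|G_{i-1}|\le|G_i|^2$. Hence $H^*=E_1\cup\dots\cup E_n$ has at most $2^{Cs}$ elements.

We subdivide in stages $i=1,\dots,n$, so that after stage $i$ no member of $G_i$ changes sign on any piece. For $i=0$ this holds because $G_0$ consists of constants. On a piece from stage $i-1$, no difference of two members of $E_i$ changes sign. So $E_i$ is totally ordered on that piece, and we apply Lemma 2 to it. After stage $n$ we have a).

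On a chamber of $H^*$, every member of $E_i$ has a fixed nonzero sign. By Lemma 2 b), stage $i$ multiplies the number of pieces meeting this chamber by at most $W_n(|E_i|+1)$. Lemma 1 now gives b). $\square$

It is essential that $H^*$ does not depend on the simplex. Under repetition the auxiliary hyperplanes only add up, and it is only the small factors $2^{Cs^\theta}$ that multiply.

**Lemma 4:**
Let a simplex be subdivided in rounds. Round 1 applies Lemma 3 to it. Each later round applies Lemma 3 to some of the pieces from the preceding round, with a set $H$ that may vary from piece to piece.

Fix sets $H_1,\dots,H_j$, each with at most $2^s$ elements, $s\ge1$. Then at most
$$2^{C(s+js^\theta)}$$
pieces of round $j$ arise by using $H_1,\dots,H_j$ in this order.

**Proof:**
Let $Z$ be a chamber of $H_1^*\cup\dots\cup H_j^*$. It is contained in one chamber of each $H_i^*$. By Lemma 3 b) and induction, at most $2^{Cis^\theta}$ pieces that arise by using $H_1,\dots,H_i$ meet $Z$. Every piece meets some chamber, and the number of chambers is at most $(j2^{Cs}+1)^n\le2^{C(s+j)}$. $\square$

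The last lemma is needed only for Theorem 3. It is essentially the hierarchy of Macbeath regions of Arya, da Fonseca and Mount [3], in the form with enlarged bodies used by Abdelkader and Mount [1]. For its relation to volume in Hilbert geometry, see [14]. We include a proof of the version we need. Let $B$ be the unit ball, and put
$$D_\eta=D+\eta B,\qquad U_\eta(x)=(D_\eta-x)\cap(x-D_\eta)\quad(x\in D_\eta).$$

**Lemma 5:**
Let $\operatorname{diam}D\le1$. For $0<\eta\le1$ there are a finite set $X_\eta\subset D$ and parallelotopes $R_\eta(x)\subset x+\frac12U_\eta(x)$, $x\in X_\eta$, such that:

a) the interiors of the $R_\eta(x)$ cover $D$;

b) for $\eta'\le\eta$, each $R_{\eta'}(x')$ meets $R_\eta(x)$ for at most $C$ points $x\in X_\eta$, and each $R_\eta(x)$ meets $R_{\eta'}(x')$ for at most $C(\eta/\eta')^n$ points $x'\in X_{\eta'}$;

c) $|X_\eta|\le C\eta^{-(n-1)/2}$.

**Proof:**
If $y=x+tv$ with $v\in U_\eta(x)$ and $0\le t<1$, then
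$$(1-t)U_\eta(x)\subset U_\eta(y)\subset(1+t)U_\eta(x).\tag{1}$$
The first inclusion follows from the convexity and symmetry of $U_\eta(x)$. The second follows from the identity
$$x\pm\frac{u}{1+t}=\frac{(y\pm u)+t(x-v)}{1+t}.$$
For $x\in D$ and $\eta'\le\eta$, the convexity of $D$ gives
$$(\eta'/\eta)\,U_\eta(x)\subset U_{\eta'}(x)\subset U_\eta(x).\tag{2}$$

Let $\delta=1/(8n)$, and let $X_\eta\subset D$ be maximal such that the bodies $x+\delta U_\eta(x)$ are pairwise disjoint. By Auerbach's lemma, every convex body $U=-U$ admits a parallelotope $Q=-Q$ with $U\subset Q\subset nU$. Take such a $Q$ for $U_\eta(x)$ and put $R_\eta(x)=x+4\delta Q$.

a) For $y\in D$, the body $y+\delta U_\eta(y)$ meets $x+\delta U_\eta(x)$ for some $x\in X_\eta$. Applying (1) at a common point gives $U_\eta(y)\subset2U_\eta(x)$. So $y$ lies in $x+3\delta U_\eta(x)$, which is contained in the interior of $R_\eta(x)$.

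b) Suppose $R_\eta(x)$ meets $R_{\eta'}(x')$. By (2) and (1), each of $U_\eta(x)$ and $U_\eta(x')$ is contained in three times the other. Consequently
$$x+\delta U_\eta(x)\subset x'+3U_\eta(x'),\qquad x'+\delta U_{\eta'}(x')\subset x+3U_\eta(x).$$
The ratios of the volumes in these inclusions are at least $(\delta/9)^n$ and $(\delta\eta'/(9\eta))^n$, respectively. Disjointness gives both bounds.

c) Put $K=D_{\eta/2}$, with support function $h_K$. By (2), the disjoint bodies $x+\delta U_\eta(x)$ lie in $K$. Hence (1) gives
$$|X_\eta|\le C\int_K\frac{dy}{\operatorname{vol}U_\eta(y)}.$$

The inclusions $Q/n\subset U\subset Q$ show that $\operatorname{vol}U\cdot\operatorname{vol}U^\circ\ge c$, where $U^\circ$ is the polar body. With $V=(D_\eta-y)^\circ$ we have $U_\eta(y)^\circ=\operatorname{conv}(V\cup-V)\subset V-V$. Also $\operatorname{vol}(V-V)\le\binom{2n}{n}\operatorname{vol}V$ by [13]. Computing $\operatorname{vol}V$ in polar coordinates, we obtain
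$$|X_\eta|\le C\int_K\int_{|u|=1}\Big(h_K(u)-\langle u,y\rangle+\frac\eta2\Big)^{-n}du\,dy.\tag{3}$$

Let $m(t)$ be the measure of the set of pairs $(y,u)$ in (3) with $h_K(u)-\langle u,y\rangle\le t$. We estimate it by a nearest point argument of the kind used by Dudley [5].

Let $t\le\frac12$. For such a pair, the distance of $w=y+u$ from $K$ lies between $1-t$ and $1$. Thus $w$ lies in a shell of volume at most $Ct$. Let $w'$ be the point of $K$ nearest to $w$, and put $\nu=(w-w')/|w-w'|$. Then
$$\langle\nu,u\rangle=|w-w'|+\langle\nu,w'-y\rangle\ge1-t.$$
So for given $w$, the vector $u$ lies within $\sqrt{2t}$ of $\nu$. Since $(y,u)\mapsto(w,u)$ preserves measure, $m(t)\le Ct^{(n+1)/2}$. For $t>\frac12$ this bound is trivial. The integral in (3) is therefore at most
$$\sum_{i\ge0}m(2^i\eta)\,(2^{i-1}\eta)^{-n}\le C\eta^{-(n-1)/2}.\qquad\square$$

## Description of the algorithm

For a polytope $P\subset A$, let $\beta(P)$ be the minimum on $D\cap P$ of the convex envelope of $f$ over $P$. Put $\beta(P)=+\infty$ if $D\cap P=\emptyset$. Then $P'\subset P$ implies $\beta(P')\ge\beta(P)$. Over a simplex $S$, the envelope is the affine function $L_S$ that agrees with $f$ at the vertices ([7], Lemma 2).

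A *refining rule* assigns a split to each simplex. Apart from the free choice of this rule, the following is Horst's algorithm.

**Step 0:** Start with the partition $\{S^1\}$.

**Step $k$ $(k=1,2,\dots)$:**

k.1.: Select a piece $S$ for which $\beta(S)$ is least, and put $\mu_k=\beta(S)$.

k.2.: Let $x^k\in D\cap S$ satisfy $L_S(x^k)=\mu_k$. Stop if $f(x^k)=\mu_k$.

k.3.: Replace $S$ by the two simplices prescribed by the refining rule.

The numbers $\mu_k$ are nondecreasing, and $\mu_k\le f^*\le f(x^k)$. An edge partition with $N$ pieces is produced by $N-1$ splits, and no simplex is selected twice. Hence:

$(*)$ *If the rule prescribes the splits of an edge partition of $S^1$ with $N$ pieces, then in all but at most $N-1$ steps the selected simplex is contained in one of these pieces.*

**Definition 3:**
A *scheme of order* $q\ge2$ is a finite rooted tree whose nodes are polyhedra in $\mathbb R^n$, each an intersection of at most $q$ closed half-spaces. Every inner node has at most $q$ children and is contained in their union. The children may overlap.

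Successive division of rectangles into two gives a scheme of order $2n$. Successive radial subdivision gives a scheme of order $n+1$.

We now define two rules. Splits that they leave unspecified may be chosen arbitrarily.

**Rule I** (for a scheme of order $q$ with $M\ge2$ leaves whose root contains $S^1$).

I.1.: Make the tree binary, by inserting unions of siblings as auxiliary nodes and by replacing each node that has one child by that child. Membership in any node is then decided by the signs of at most $q^2$ nonconstant affine functions.

I.2.: For $x\in S^1$, search for a leaf containing $x$ by the usual balancing of a tree. While the current tree has $m\ge2$ leaves, descend from its root, always to a child with the most leaves, until a node $P$ with at most $2m/3$ leaves is reached. Ties are broken in a fixed way. This node has more than $m/3$ leaves. Test whether $x\in P$. If so, continue with the subtree at $P$. If not, delete this subtree and replace the parent of $P$ by the sibling of $P$.

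Both operations preserve two properties: $x$ lies in the root, and $x$ lies in a child of every inner node that contains it. So the search ends at a leaf containing $x$. The tests form a binary *search tree* with $M$ leaves and height $h\le2\log M$.

I.3.: Put $s=\lceil h^\sigma\rceil+\lceil\log q\rceil$, and subdivide $S^1$ in $j=\lceil h/s\rceil$ rounds. Before round $i$, all interior points of a given piece reach the same node of the search tree after $(i-1)s$ tests, or the same leaf earlier. Apply Lemma 3 to the piece, taking for $H$ the functions used by all tests in the next $s$ levels from this node. At a leaf take $H=\emptyset$.

By Lemma 3 a), the interior points of each new piece give identical answers to these tests. So the next round can begin.

**Rule II** (for the set $D$).

II.1.: Scale so that $\operatorname{diam}S^1=1$. Put $\eta_j=2^{-j^{1+n/2}}$ for $j\ge0$, and write $X_j$ and $R_j(x)$ for the objects of Lemma 5 with $\eta=\eta_j$. Describe each parallelotope by $2n$ affine functions that are positive in its interior.

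II.2.: In round 1, apply Lemma 3 to $S^1$ with the functions of all the $R_1(x)$.

II.3.: After round $j$, give each piece that meets $D$ a *label* $x\in X_j$ such that the piece lies in $R_j(x)$. In round $j+1$, apply Lemma 3 to this piece with the functions of all the $R_{j+1}(x')$ that meet $R_j(x)$.

A label always exists. Indeed, let a piece of round $j$ contain $y\in D$. By Lemma 5 a), $y$ is interior to some $R_j(x)$. If $j\ge2$, this parallelotope meets the parallelotope of the preceding label at $y$. So in every case its functions were used in producing the piece. They are positive at $y$ and do not change sign on the piece, which therefore lies in $R_j(x)$.

## Main properties of the algorithm

**Theorem 1:**
There is a constant $C=C(n)$ such that the following holds for every scheme of order $q$ with $M$ leaves. Put
$$N=q^C\,M\,2^{C(\log M)^{n/(n+2)}}.$$

a) Every $n$-simplex contained in the root has an edge partition into at most $N$ pieces, each of which is contained in a leaf.

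b) Suppose that the nodes are polytopes in $A$, and that the root has interior points and contains $D$. Let $\gamma<\beta(P)$ for all leaves $P$. Then there is a refining rule with which the algorithm reaches $\mu_k\ge\gamma$ for some $k\le N$.

**Proof:**
a) We may assume $M\ge2$. Use Rule I. After the last round, the interior of each piece lies in one leaf. Since leaves are closed, so does the piece.

The leaf reached in the search tree determines the path to it, and hence the sets $H_1,\dots,H_j$ that were used. Each of these sets has at most $q^22^s\le2^{3s}$ elements. By Lemma 4, the number of pieces is at most $M\,2^{C(s+js^\theta)}$. Since $1-2\sigma/n=\sigma$,
$$js^\theta\le h\,s^{-2/n}+s^\theta\le h^\sigma+s\le2s.$$
Finally, $s\le(2\log M)^\sigma+\log q+2$. This proves a).

b) Enlarge the whole scheme by the homothety $\psi_t$ with ratio $1+t$ about an interior point of the root. For small $t>0$, all nodes remain in $A$, and $D$ lies in the interior of the new root.

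Let $P$ be a leaf with vertices $v_i$. By concavity, $\beta(\psi_tP)$ is the minimum of $\sum\lambda_if(\psi_tv_i)$ over the convex combinations with $\sum\lambda_i\psi_tv_i\in D$. Compactness and the continuity of $f$ give $\liminf_{t\to0}\beta(\psi_tP)\ge\beta(P)$. So we may fix $t>0$ such that $\beta(\psi_tP)\ge\gamma$ for all leaves.

Add $\mathbb R^n$ as a new root. Its children are the enlarged root and the at most $q$ closed half-spaces beyond its facets. These half-spaces do not meet $D$. The new scheme has order $q+1$ and at most $M+q$ leaves.

Apply a) to $S^1$ and this scheme. Every piece $S$ either misses $D$ or lies in some $\psi_tP$, so $\beta(S)\ge\gamma$. The assertion follows from $(*)$, after increasing $C$. $\square$

If $D$ lies in the interior of the root, no enlargement is needed, and $\gamma=\min_P\beta(P)$ is allowed in b).

Rectangles cannot simulate simplices in this way, even when exact convex envelopes are available.

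**Example:**
Let $n\ge3$ and $\ell(x)=x_1+\dots+x_{n-1}$, and put
$$f(x)=x_n-|\ell(x)|,\qquad D=\{x\in[-1,1]^n:\ x_n\ge|\ell(x)|\}.$$
Then $f^*=0$. Lemma 2, applied to $\ell$ alone, gives at most $C$ simplices on each of which $f$ is affine. With these splits, the algorithm stops after at most $C$ steps.

Now cover $D$ by rectangles $P$, parallel to the axes, with $\beta(P)\ge-\varepsilon$. We may assume that they lie in $[-1,1]^n$. Suppose $P$ meets the $(n-2)$-dimensional set $E=\{x\in D:\ell(x)=x_n=0\}$. Let $u$ and $w$ be the lower and upper corners of $P\cap\{x_n=0\}$, and put $a=-\ell(u)\ge0$ and $b=\ell(w)\ge0$.

If $a,b>0$, the segment $[u,w]$ meets $E$ at a point where the envelope is at most $-2ab/(a+b)\le-\min(a,b)$. Hence $\min(a,b)\le\varepsilon$ in every case. Every $x\in P\cap E$ satisfies $\|x-u\|_1=a$ and $\|x-w\|_1=b$, so $P\cap E$ has diameter at most $2\varepsilon$. Thus at least $c\,\varepsilon^{-(n-2)}$ rectangles are needed.

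The next theorem shows that a factor of the type occurring in Theorem 1 a) is unavoidable.

**Theorem 2:**
Let $n\ge4$ and $r=\lfloor n/2\rfloor$, and let $T\ge2$ be an integer. Let $z$ be the affine function that equals $0$ at $r$ vertices of an $n$-simplex $S$ and $T$ at the others. Suppose that a partition of $S$ is obtained by radial subdivisions, and that $z$ varies by at most 1 on each piece. Then the number of pieces is at least
$$\tfrac12\,T\,2^{(\log T)^{1-1/r}}.$$

**Proof:**
We construct a function $\Phi$ of simplices whose sum cannot decrease under subdivision.

Put $p=(\log T)^{1/r}\ge1$ and $\tau_j=2^{-p^{\,r+1-j}}$ for $2\le j\le r+1$. Thus $\tau_{r+1}=\frac12$ and $\tau_j=\tau_{j+1}^p$. Define weights $w_1,\dots,w_n\in(0,1]$ by
$$w_j=1\quad(r\le j\le n+1-r),\qquad w_{j-1}=\frac{\tau_j}{1-\tau_j}\,w_j\quad(2\le j\le r),\qquad w_{n+1-j}=w_j.$$
For $0\le u\le T$ put
$$\varphi_1(u)=\varphi_n(u)=2u,\qquad\varphi_j(u)=w_j\,u^{1+1/p}\quad(2\le j\le n-1),\qquad\varphi_0=\varphi_{n+1}=0.$$
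Since $w_1\le2\tau_2=2T^{-1/p}$, the inequality $\varphi_j(u)\ge w_ju^{1+1/p}$ holds for all $1\le j\le n$.

We claim that for $1\le j\le n$ and $u,v\ge0$ with $u+v\le T$,
$$\varphi_j(u+v)\le\varphi_{j-1}(u)+\varphi_j(u)+\varphi_j(v)+\varphi_{j+1}(v).\tag{4}$$
For $j=1$ and $j=n$ this follows from linearity. Otherwise put $a=1+w_{j-1}/w_j$ and $b=1+w_{j+1}/w_j$. Hölder's inequality gives
$$(u+v)^{1+1/p}\le(a^{-p}+b^{-p})^{1/p}\,\big(a\,u^{1+1/p}+b\,v^{1+1/p}\big),$$
so it suffices to show that $a^{-p}+b^{-p}\le1$. For $2\le j\le r$,
$$a^{-p}+b^{-p}=(1-\tau_j)^p+\tau_{j+1}^p\le(1-\tau_j)+\tau_j=1.$$
The indices $n+1-j$ follow by symmetry. For odd $n$ there remains $j=r+1$, where $a=b=2$. This proves (4).

For a simplex $S'\subset S$, let $z_1\le\dots\le z_{n+1}$ be the values of $z$ at its vertices. Call $g_i=z_{i+1}-z_i$ its $i$-th *gap*, and put
$$\Phi(S')=\sum_{i=1}^n\varphi_i(g_i).$$

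Subdivide $S'$ radially at $x$. Let $i_0<i_1$ be the least and the greatest index at which $x$ has a positive barycentric coordinate. Choose $j$ with $i_0\le j<i_1$ and $z_j\le z(x)\le z_{j+1}$. Put $u=z(x)-z_j$ and $v=z_{j+1}-z(x)$, so that $u+v=g_j$. We look at two of the new simplices.

- If $x$ replaces vertex $i_0$, the gaps with index $i>j$ are unchanged, the $j$-th gap is $v$, and the $(j-1)$-th gap is at least $u$ (when $j>1$).
- If $x$ replaces vertex $i_1$, the gaps with index $i<j$ are unchanged, the $j$-th gap is $u$, and the $(j+1)$-th gap is at least $v$ (when $j<n$).

The functions $\varphi_i$ are nonnegative and nondecreasing. By (4), the values of $\Phi$ on these two simplices add up to at least $\Phi(S')$.

The sum of $\Phi$ over the final partition is therefore at least
$$\Phi(S)=\varphi_r(T)=T\,2^{(\log T)^{1-1/r}}.$$
On each piece, $\Phi\le2\sum g_i\le2$. $\square$

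The $T$ slabs $\{l\le z\le l+1\}$ are the leaves of a scheme of order 2, so Theorem 2 is a lower bound for Theorem 1 a). Lemma 1 gives an edge partition for these slabs with at most $T\,2^{C(\log T)^{1-2/n}}$ pieces. For slabs in even dimension $n\ge4$, the least possible factor is therefore
$$2^{\Theta((\log T)^{1-2/n})}.$$
Triangulating the part of $S$ in each slab separately needs only $CT$ simplices. The loss thus comes from having to reach the partition by radial subdivisions.

We finally give a quantitative form of Horst's convergence theorem.

**Theorem 3:**

a) Let the algorithm use Rule II, which depends only on $D$ and $S^1$. Let $\Delta=\operatorname{diam}S^1$, and let $\Lambda$ be a Lipschitz constant of $f$ on $S^1$. For every $0<\varepsilon\le\frac12$, the number of steps $k$ with $f(x^k)-\mu_k>\varepsilon\Lambda\Delta$ is at most
$$\varepsilon^{-(n-1)/2}\;2^{C(\log(1/\varepsilon))^{n/(n+2)}}.$$

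b) For $D=B$ and $f(x)=-|x|^2$, and for every refining rule, $\mu_k\ge f^*-\varepsilon$ implies $k\ge c\,\varepsilon^{-(n-1)/2}$.

The constant $\Lambda$ exists because $A$ is open. The algorithm does not use it.

**Proof:**
a) We may assume $\Delta=1$. By Lemma 5 b) and c), every set $H$ used in the first $j$ rounds has at most $2^s$ elements, where $s=Cj^{n/2}$. For this $s$ we have $s+js^\theta\le Cj^{n/2}$.

The sets used for a piece of round $j$ are determined by the labels of its ancestors in rounds $1,\dots,j-1$. Parallelotopes with consecutive labels intersect. Counting backwards with Lemma 5 b), we find at most $C^j|X_{j-1}|$ sequences of labels. By Lemma 4 and Lemma 5 c), the first $j$ rounds together therefore produce at most
$$N_j=\eta_j^{-(n-1)/2}\,2^{Cj^{n/2}}$$
pieces.

Suppose that the simplex $S$ selected in step $k$ is contained in a piece of the partition obtained after round $j$. That piece meets $D$, so it has a label $x\in X_j$. With $\eta=\eta_j$ we have $S\subset x+\frac12U_\eta(x)$.

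The function $F(y)=\max_{y'\in S^1}\big(f(y')-\Lambda|y-y'|\big)$ is concave and $\Lambda$-Lipschitz on $\mathbb R^n$, and it agrees with $f$ on $S^1$. Hence $g=F-f^*+\Lambda\eta$ is concave and nonnegative on $D_\eta$.

For $y\in S$, both $2y-x$ and $2x-y$ lie in $D_\eta$. Therefore
$$\tfrac12g(x)\le g(y)\le2g(x).$$
In particular, $g(x^k)\le4g(v)$ for every vertex $v$ of $S$. Averaging with the barycentric coordinates of $x^k$ gives
$$f(x^k)-f^*+\Lambda\eta\le4(\mu_k-f^*+\Lambda\eta).$$
Since $\mu_k\le f^*$, it follows that $f(x^k)-\mu_k\le3\Lambda\eta_j$. By $(*)$, this inequality fails in fewer than $N_j$ steps.

Take the least $j$ with $3\eta_j\le\varepsilon$. Then $\eta_{j-1}>\varepsilon/3$, so
$$j^{n/2}\le C(\log(1/\varepsilon))^\sigma\qquad\text{and}\qquad\eta_j\ge\varepsilon\,2^{-Cj^{n/2}}.$$
Inserting these estimates into $N_j$ proves a).

b) Let $|x|=1$, and write $x=\sum\lambda_iv_i$ in a piece $S$ of the partition at step $k$ that contains it. If $\mu_k\ge f^*-\varepsilon$, then
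$$\sum\lambda_i|v_i-x|^2=f(x)-L_S(x)\le\varepsilon.$$
So the unit sphere is covered by the balls of radius $\sqrt\varepsilon$ about the at most $n+k$ vertices of the partition. Each ball covers a part of the sphere of area at most $C\varepsilon^{(n-1)/2}$. $\square$

Two questions remain open. Theorem 2 concerns the refinement of a prescribed partition, and we do not know whether a similar loss occurs in the number of steps for some instance of Problem P. Moreover, for general schemes of bounded order and $n\ge4$, the best exponent of $\log M$ in Theorem 1 a) is only shown to lie between $1-1/\lfloor n/2\rfloor$ and $n/(n+2)$. Both numbers are $1-2/n+O(n^{-2})$.
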